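\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}

\title{Model quality in football: The distribution of the estimation error of an Expected Threat model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Expected Threat (xT) model estimates scoring probabilities by fitting a Markov chain with $M$ game states to $N$ actions. Van Arem, S\"ohl, Bruinsma and Jongbloed bounded its maximal error by a quantity of order $(1-\|T\|_\infty)^{-1}M^{3/2}\sqrt{\log(M)/N}$, where $T$ is the transition matrix. This study has two aims: to make that bound sharp, and to replace it by the actual quantile of the error. For independent samples of equal size in every state, we prove an explicit bound of order $\sqrt{\kappa M\log(M)/N}+M\sqrt{\kappa H}/N$. Here $\kappa$ bounds the expected number of visits of a possession to one state and $H$ bounds its expected length. Both terms are attained. We then show that, up to terms of higher order, the maximal error is distributed as the maximum norm of an explicit Gaussian vector with nonzero mean, and that its quantiles can be computed from the fitted model. The results hold in finite samples and uniformly over models. They cover samples with far fewer than $H$ actions per state, where the bias can dominate the noise. The proof follows the fitted model while observations are deleted in continuous time.
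\end{abstract}

\noindent\textbf{Keywords:} Sports analytics, Expected Threat, Error quantification, Markov chains, Gaussian approximation, Bootstrap

\section{Introduction}
The Expected Threat model \citep{Rudd2011,Singh2018} assigns to each game state the probability that the current possession ends in a goal. Its values are estimated from event data and then used to rate actions and players. Before relying on such ratings, a club needs to know how far the estimated values may be from the true ones.

\citet{vanArem2026} studied this question in two ways. Their main theorem bounds the maximal error with high probability, but the bound exceeds one for common grids and sample sizes. They therefore also resampled data from a fitted model, and described the simulated errors by a lognormal distribution. These errors were much smaller than the bound. This leaves open what the distribution of the error is, and whether a fitted model can be trusted to reproduce it.

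This paper has two aims: (1) to find the correct order of the error bound, and (2) to determine the quantiles of the error for each individual model, in a form that can be computed from the training data.

We first describe the model and the closest earlier results. We then prove a concentration inequality, and split the error into a linear term, an explicit bias and a remainder of second order. These propositions lead to the main result, Theorem~\ref{thm:main}. Two examples show that the bound is sharp and that the bias cannot be left out. We end with the consequences for model validation. All proofs are in the appendix.

\section{Expected Threat model}
\subsection{Theoretical framework}
Let $S$ be a set of $M$ game states and let $\bar S=S\cup\{\mathrm{goal},\mathrm{loss}\}$. An action in state $x\in S$ has outcome $y\in\bar S$ with probability $P(x,y)$. Write $T$ for the restriction of $P$ to $S\times S$, and $g=P(\cdot,\mathrm{goal})$. We assume that $P$ is \emph{terminating}, meaning that $T$ has spectral radius below one. This is weaker than $\|T\|_\infty<1$. The matrix $G=(I-T)^{-1}$ gives the expected number $G(s,x)$ of visits to $x$ in a possession started in $s$. The Expected Threat is
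\[
v:=xT=Gg.
\]
We set $v(\mathrm{goal})=1$ and $v(\mathrm{loss})=0$, so that $Pv=v$ on $S$. Functions on $S$ other than Expected Threat vectors are extended to $\bar S$ by zero.

\subsection{Estimation}
For every state $x$ we observe a fixed number $n_x\ge1$ of outcomes with distribution $P(x,\cdot)$, and all $N=\sum_xn_x$ outcomes are independent. By the Markov property, this is the law of the first $n_x$ actions in each state when possessions are recorded until all quotas are met \citep{Billingsley1961}. The \emph{uniform design} $n_x=n=N/M$ is the one considered by \citet{vanArem2026}. Their argument does not use independence between states, whereas ours does.

The estimate $\hat P$ consists of the observed relative frequencies, and a hat on any other quantity means that it is computed from $\hat P$. After $k$ steps, Value Iteration returns $\widehat{xT}^{(k)}=\sum_{i<k}\hat T^i\hat g$. We write $\hat v=\widehat{xT}\in[0,1]^M$ for the limit.

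\subsection{Quantifying the model quality}
All norms below are $\ell_\infty$-norms or the matrix norms they induce. Put $\kappa=\max_xG(x,x)$ and $H=\|G\|$. Since $G(s,x)\le G(x,x)$,
\[
1\le\kappa\le H\le\min\{\kappa M,\ (1-\|T\|)^{-1}\}.
\]
If possessions are long but seldom revisit a state, then $\kappa$ is much smaller than $H$. For a general design and $\alpha\in(0,1)$, define
\[
\rho=\max_x\frac{G(x,x)}{n_x},\qquad
\beta^2=\max_s\sum_x\frac{G(s,x)G(x,x)}{n_x^2},\qquad
L_\alpha=\log\frac{6M}{\alpha},\qquad
\eta_\alpha=\sqrt{2\rho L_\alpha}+\beta .
\]
Note that $1/n_x\le\rho\le\beta$. In the uniform design, $\rho=\kappa/n$ and $\beta\le\sqrt{\kappa H}/n$.

Let $\Gamma(f,h)(x)$ be the covariance of $f(Y)$ and $h(Y)$ for $Y\sim P(x,\cdot)$, and let $\Gamma(f)=\Gamma(f,f)$. The distribution of the error will be described by
\begin{equation}\label{eq:Sb}
\Sigma(s,s')=\sum_x\frac{G(s,x)G(s',x)}{n_x}\,\Gamma(v)(x),\qquad
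b(s)=\sum_x\frac{G(s,x)}{n_x}\,\Gamma\big(G(\cdot,x),v\big)(x).
\end{equation}
These are the undiscounted counterparts of the variance and bias approximations of \citet{Mannor2007}. Lemma~\ref{lem:var} and the Cauchy--Schwarz inequality give $\Sigma(s,s)\le\rho/4$ and $\|b\|\le\beta/2$.

The closest finite-sample results concern policy evaluation in discounted chains. We quote them with $H$ as the effective horizon, with values scaled to $[0,1]$, and up to logarithms. The worst-case error is of order $\sqrt{H/n}$ \citep{Azar2013}. \citet{Li2024} proved that the plug-in estimator attains this order once $n\gtrsim H$, and \citet{Ren2021} gave an episodic analogue. \citet{Pananjady2021} obtained model-specific bounds for $n\gtrsim H^2$. \citet{Khamaru2021} identified the centred Gaussian law with covariance $\Sigma$ as the asymptotic benchmark, and matched its scale with a variance-reduced algorithm. For complete trajectories, \citet{Cheikhi2023} computed the asymptotic variance, and \citet{Mou2024} bounded the mean squared error with a remainder polynomial in $H$. Limit laws and model-based resampling for a fixed chain are studied by \citet{Gavrilopoulos2026} and \citet{Wang2026}.

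Our results replace $H$ by $\kappa$ in the leading term and need only $n\gtrsim\kappa\log(2M)+\sqrt{\kappa H}$. To our knowledge, they are also the first to give the distribution of the maximal error uniformly over models in this range.

\section{Theoretical results}
As in \citet{vanArem2026}, we write the estimation error as the sum of the statistical error $xT-\widehat{xT}$ and the numerical error $\widehat{xT}-\widehat{xT}^{(k)}$.

\subsection{Numerical error}
With few observations per state, $\|\hat T\|=1$ is common. The following elementary bound still applies in that case.

\begin{proposition}\label{prop:num}
If $\hat P$ is terminating, then
$\|\widehat{xT}-\widehat{xT}^{(k)}\|\le\|\hat T^k\|\,\|\widehat{xT}\|\le2^{-\lfloor k/(2\hat H)\rfloor}$.
\end{proposition}

\subsection{Statistical error}
\subsubsection{Concentration inequality}
The next result bounds the error in all states simultaneously. It also shows that the fitted model is not much harder to estimate than the true one.

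\begin{proposition}\label{prop:conc}
Assume that $\eta_\alpha<1/8$. With probability at least $1-\alpha$, the estimate $\hat P$ is terminating, $\hat\rho\le\frac54\rho$, $\hat\beta\le\frac54\beta$, $\hat H\le\frac54H$, and
\[
|\hat v(s)-v(s)|\le\eta_\alpha\sqrt{v(s)(1-v(s))}+4\eta_\alpha^2\qquad\text{for all }s\in S.
\]
\end{proposition}

States with a low threat thus have a smaller error, as \citet{vanArem2026} argued informally.

\subsubsection{Split of statistical error}
To find the distribution of the error, the contribution of size $\beta$ has to be identified and not only bounded. Let $\Lambda=G(\hat P-P)v$. This is a sum of $N$ independent centred vectors, and its covariance matrix is $\Sigma$.

\begin{proposition}\label{prop:split}
There are absolute constants $c,C>0$ such that, if $\eta_\alpha<c$, then with probability at least $1-\alpha$ the estimate $\hat P$ is terminating and
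\[
\|\hat v-v-\Lambda-b\|\le C\eta_\alpha^2,\qquad
\|\hat b-b\|\le C\eta_\alpha\beta,\qquad
\max_{s,s'}|\hat\Sigma(s,s')-\Sigma(s,s')|\le C\eta_\alpha\rho .
\]
\end{proposition}

The remainder is of the order of the square of the bound in Proposition~\ref{prop:conc}. In the uniform design it is $O(\kappa L_\alpha/n+\kappa H/n^2)$.

\subsubsection{Estimation error}
Let $Z\sim N(0,\Sigma)$ and, given the data, let $\hat Z\sim N(0,\hat\Sigma)$. Define $\hat q_\alpha$ as the conditional $(1-\alpha)$-quantile of either of the following variables:
\begin{itemize}
\item $\|\hat Z+\hat b\|$;
\item $\|\hat v^*-\hat v\|$, where $\hat v^*$ is trained on a new sample from $\hat P$ with the same sizes $n_x$.
\end{itemize}
Set $\hat q_\alpha=1$ if $\hat P$ is not terminating. Both versions depend on the data only.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for every terminating model, every design, all $k\ge1$ and all $\alpha,\varepsilon\in(0,1)$. Write $\mathrm{EE}=\|xT-\widehat{xT}^{(k)}\|$ and
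\[
\delta=\frac C\varepsilon\Big((\rho L_\varepsilon)^{2/3}+\beta^2\Big)+2^{-\lfloor k/(3H)\rfloor}.
\]
\begin{enumerate}
\item[(a)] If $\eta_\alpha<1/8$, then with probability at least $1-\alpha$,
\[
\mathrm{EE}\le\underbrace{\sqrt{\rho L_\alpha/2}+\beta/2+4\eta_\alpha^2}_{\text{Statistical error}}+\underbrace{2^{-\lfloor k/(3H)\rfloor}}_{\text{Numerical error}} .
\]
\item[(b)] If $\eta_\varepsilon<c$, then for all $t\in\mathbb R$,
\[
\PP(\|Z+b\|\le t-\delta)-\varepsilon\le\PP(\mathrm{EE}\le t)\le\PP(\|Z+b\|\le t+\delta)+\varepsilon .
\]
\item[(c)] If $\eta_\varepsilon<c$, then for either version of $\hat q_\alpha$,
\[
\PP(\mathrm{EE}\le\hat q_\alpha+\delta)\ge1-\alpha-\varepsilon
\qquad\text{and}\qquad
\PP(\mathrm{EE}\le\hat q_\alpha-\delta)\le1-\alpha+\varepsilon .
\]
\end{enumerate}
\end{theorem}

The statistical error in part (a) is at most $\eta_\alpha$. In the uniform design,
\[
\eta_\alpha\le\sqrt{\frac{2\kappa M\log(6M/\alpha)}N}+\frac{M\sqrt{\kappa H}}N .
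\]
Compared with the theorem of \citet{vanArem2026}, the leading term gains a factor $M$, and $(1-\|T\|)^{-1}$ is replaced by $\sqrt\kappa$. No assumption on $\|T\|$ or $\|\hat T\|$ is needed.

Parts (b) and (c) are two-sided. Up to $\delta$ and $\varepsilon$, the number $\hat q_\alpha$ is an error bound at level $1-\alpha$ that cannot be lowered for the model at hand. For fixed $\varepsilon$ and large $k$, the precision $\delta$ in the uniform design is of order at most $(\kappa\log(2M)/n)^{2/3}+\kappa H/n^2$. These are the powers $4/3$ and $2$ of the two terms displayed above.

\section{Examples}
This section uses the uniform design. The first example shows that no estimator improves the leading constant in Theorem~\ref{thm:main}(a).

\begin{proposition}\label{prop:minimax}
Let $\kappa\ge1$ and $\alpha\le1/4$. For every estimator $\tilde v$ there is a model with $T=(1-1/\kappa)I$ such that, with probability greater than $\alpha$,
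\[
\|\tilde v-v\|\ge\tfrac12\tanh\Big(\big(\sqrt{2\log(M/(2\alpha))}-1\big)\sqrt{\kappa/n}\Big).
\]
\end{proposition}

The right-hand side is $(1+o(1))\eta_\alpha/2$ as $M/\alpha\to\infty$ and $\eta_\alpha\to0$.

Cycles are known to bias plug-in value estimates \citep{Grunewalder2011}. In the second example, the biases of many short cycles add up to the largest possible order.

\begin{proposition}\label{prop:bias}
For every $\kappa_0\ge2$ and every integer $\ell\ge1$ there is a model with $M\le800\ell^2$, $\kappa\le\kappa_0$ and $\kappa_0\ell^2\le H\le3\kappa_0\ell^2$ for which
$\|b\|\ge\kappa_0\ell/(40n)\ge\beta/70$.
\end{proposition}

Take $\kappa_0=2$ and $\ell=\lfloor n^{0.7}\rfloor$. Then $H$ is of order $n^{1.4}$, so bounds of order $\sqrt{H/n}$ give no information. The bias is of order $n^{-0.3}$, while $\|Z\|$ is of order at most $\sqrt{\log(n)/n}$. A centred Gaussian approximation therefore has the wrong order of magnitude. Theorem~\ref{thm:main} locates the quantiles of the error with precision $\delta=O(n^{-0.6})$.

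\section{Application}
Part (a) can be used before training. Take $M=192$, $N=620{,}000$ and $\alpha=0.1$ in the uniform design. Suppose for illustration that $\kappa=2$ and $H=20$; these values are not estimated from match data. Then $\eta_\alpha<0.11$, and the bound on the statistical error is below $0.11$. The bound of \citet{vanArem2026} exceeds $175$.

Part (c) can be used after training, and suggests the following rule. \emph{Accept a fitted model if $\hat q_\alpha$ is below the largest error that the application tolerates.} The Gaussian version of $\hat q_\alpha$ requires one matrix inversion and no refitting.

The bias can also be removed. Proposition~\ref{prop:split} and Bernstein's inequality for $\Lambda$ show that, if $\eta_\alpha<c$, then with probability at least $1-4\alpha/3$,
\[
|\hat v(s)-\hat b(s)-v(s)|\le\sqrt{2\Sigma(s,s)L_\alpha}+C'\eta_\alpha^2\qquad\text{for all }s\in S,
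\]
where $C'$ is absolute. In the example after Proposition~\ref{prop:bias}, subtracting $\hat b$ reduces the error from order $n^{-0.3}$ to $O(\sqrt{\log(n)/n})$.

\section{Discussion}
We set out to find the order of the estimation error and its quantiles. The order is governed by repeated visits to single states, and the length of a possession enters only through the bias scale $\beta$. The distribution is approximately that of $\|Z+b\|$. Its upper tail is sub-Gaussian and thus lighter than a lognormal tail, which agrees with the residuals reported by \citet{vanArem2026}.

There are three limitations. First, the constants in parts (b) and (c) are not explicit, and $\delta$ depends on the true model through $\rho$, $\beta$ and $H$. Second, $\delta$ is an absolute precision, so the distribution is not resolved for models whose error is smaller than $\delta$. Third, the sizes $n_x$ are fixed in advance. Using every action of a fixed set of possessions, as in the simulations of \citet{vanArem2026}, makes the sizes depend on the outcomes. That design is not covered here.

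\appendix
\section{Proofs of propositions and theorems}
We write $A\lesssim B$ or $A=O(B)$ if $|A|$ is at most an absolute constant times $B$. A subscript $Q$ means that a quantity is computed from a terminating kernel $Q$ instead of $P$, with the same $n_x$. Put
\[
\gamma_Q^x=G_Q(\cdot,x),\qquad \cE_Q(f,h)=G_Q\Gamma_Q(f,h),\qquad \cE_Q(f)=\cE_Q(f,f).
\]

\begin{proof}[Proof of Proposition~\ref{prop:num}]
The difference equals $\hat T^k\widehat{xT}$. The vectors $\hat T^i\mathbf 1$ decrease in $i$, so $(i+1)\|\hat T^i\|\le\hat H$. Hence $\|\hat T^i\|\le1/2$ for $i=\lfloor2\hat H\rfloor$, and submultiplicativity gives the claim.
\end{proof}

The first lemma collects standard forms of the law of total variance; compare \citet{Azar2013}.

\begin{lemma}\label{lem:var}
Let $Q$ be terminating.
\begin{enumerate}
\item[(i)] $\cE_Q(v_Q)=v_Q(1-v_Q)$.
\item[(ii)] If $u=G_Qr$, then $\cE_Q(u)\le2\|G_Q|r|\|^2$. If also $r\ge0$, then $\cE_Q(u)\le\min\{2\|u\|u,\|u\|^2\}$.
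\item[(iii)] $|\cE_Q(f,h)|\le G_Q|\Gamma_Q(f,h)|\le\sqrt{\cE_Q(f)\cE_Q(h)}$.
\item[(iv)] $0\le\gamma_Q^x\le G_Q(x,x)$ and $\Gamma_Q(\gamma_Q^x)(x)\le G_Q(x,x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By telescoping, $G_Q(Qf-f)(s)$ is the expected terminal value of $f$ minus $f(s)$. Taking $f=v_Q^2$ gives (i). Taking $f=u^2$ and using $Qu=u-r$ gives $\cE_Q(u)=G_Q(2ur-r^2)-u^2$, which implies (ii). Part (iii) is Cauchy--Schwarz. The first claim in (iv) is the strong Markov property. With $A=G_Q(x,x)$ we have $Q\gamma_Q^x(x)=A-1$, so the variance is at most $A(A-1)-(A-1)^2\le A$.
\end{proof}

\subsection{The deletion process}
We connect $P$ to $\hat P$ by deleting observations from a very large sample. This uses the classical reverse martingale property of empirical measures; see \citet{Manole2021} for other applications. The quadratic rates resemble those of the coalescent \citep{Kingman1982}. Following a resolvent along a stochastic flow up to a stopping time is an idea from random matrix theory, used for instance by \citet{vonSoosten2019}.

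Write $L=L_\alpha$ and $\eta=\eta_\alpha$, and assume $\eta<1/8$. Then $\rho L\le\eta^2/2$ and $\rho\le\eta^2/3.5$.

It suffices to prove Propositions~\ref{prop:conc} and~\ref{prop:split} for sampling without replacement from urns with $m$ balls each, with $m$ arbitrarily large. Indeed, choose kernels $P_m\to P$ such that $mP_m$ has integer entries, and give urn $x$ the composition $mP_m(x,\cdot)$. The estimate $\hat P$ takes finitely many values, and its law under urn sampling converges to its law under $P$. By continuity, the strict hypotheses hold for $P_m$ when $m$ is large. Likewise, a value of $\hat P$ that violates a conclusion for $P$ violates it for $P_m$ when $m$ is large. We therefore rename $P_m$ as $P$, and assume that $n_x/m\le\eta/4$ for all $x$.

The urns evolve independently. When urn $x$ holds $j+1>n_x$ balls, it loses a uniformly chosen ball at rate $j^2/n_x$. It stops when $n_x$ balls remain. Let $Q_t(x,\cdot)$ be its relative composition at time $t$. Then $Q_0=P$, and the final value has the law of $\hat P$. We use $Q$ also for the whole configuration, including the urn sizes. Put $t_*=1+\eta$.

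\begin{lemma}\label{lem:time}
The time $\zeta_x$ at which urn $x$ stops satisfies $\PP(\zeta_x>t_*)\le e^{-L}$ and $\PP(\zeta_x<1-\eta)\le e^{-L}$.
\end{lemma}

\begin{proof}
We have $\zeta_x=\sum_{j=n_x}^{m-1}w_jE_j$, where $w_j=n_x/j^2\le\rho$ and the $E_j$ are independent standard exponentials. Comparison with integrals gives $1-\eta/4\le\sum w_j\le1+\rho$ and $\sum w_j^2\le n_x^{-2}+(3n_x)^{-1}\le\rho/2$. Now $\log\E e^{z(E_j-1)}\le z^2/(2(1-z_+))$ for $z<1$. By Chernoff's bound, each of the inequalities $\zeta_x\le1+\rho+\sqrt{\rho L}+\rho L$ and $\zeta_x\ge1-\eta/4-\sqrt{\rho L}$ fails with probability at most $e^{-L}$. They imply the claims.
\end{proof}

For a function $f$ of the configuration, let $\Delta f$ be its increment under a deletion. Its \emph{drift} is $\mu_f=\sum\text{rate}\cdot\Delta f$ and its \emph{variance rate} is $\sum\text{rate}\cdot(\Delta f)^2$, where the sums run over all possible deletions. We use the same words for a single term of an increment. Stopped urns contribute nothing to these sums. The next lemma is a version of the inequality of \citet{Freedman1975}.

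\begin{lemma}\label{lem:freedman}
Let $\tau$ be the exit time from a set $\cD$ of configurations containing $Q_0$. Suppose that on $\cD$ we have $|\Delta f|\le B$ and the variance rate is at most $q$. For every $L'>0$, with probability at least $1-e^{-L'}$,
\[
f(Q_t)-f(Q_0)-\int_0^t\mu_f(Q_r)\,dr\le\sqrt{2t_*qL'}+BL'/3\qquad\text{for all }t\le\tau\wedge t_* .
\]
\end{lemma}

\begin{proof}
Call the left-hand side $X_t$. Let $0<\lambda<3/B$ and $A=1/(2-2\lambda B/3)$. Since $e^z\le1+z+Az^2$ for $|z|\le\lambda B$, the process $\exp(\lambda X_t-A\lambda^2qt)$ stopped at $\tau$ is a supermartingale. Apply the maximal inequality with $1/\lambda=B/3+\sqrt{t_*q/(2L')}$.
\end{proof}

The bound includes the time $\tau$ itself, which permits the following \emph{exit argument}. Let $\cD$ be defined by a list of inequalities. If the bounds from Lemma~\ref{lem:freedman} imply that the same inequalities hold at time $\tau\wedge t_*$, then the process does not leave $\cD$ up to time $t_*$.

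Put $a=1+2\eta$, $\theta=1/(1-a\rho)$ and $r_*(x)=G(x,x)/n_x^2$. Call $Q$ \emph{stable} if it is terminating and
\begin{equation}\label{eq:stable}
G_Q(x,x)\le aG(x,x)\ \text{ for all }x,\qquad \|G_Q\mathbf1\|\le aH,\qquad\|G_Qr_*\|\le a\beta^2 .
\end{equation}
Writing $\kappa_x=G_Q(x,x)$, a stable $Q$ satisfies
\begin{equation}\label{eq:stable2}
\frac{G_Q(s,x)}{n_x}\le\frac{\kappa_x}{n_x}\le a\rho,\qquad\sum_x\frac{G_Q(s,x)\kappa_x}{n_x^2}\le a^2\beta^2 .
\end{equation}
Consider a deletion that leaves $j$ balls in urn $x$ and changes $Q$ to $Q'$. The deleted ball has label $Y\sim Q(x,\cdot)$, and $\E_x$ denotes expectation over $Y$. Put
\[
\nabla f=Qf(x)-f(Y),\qquad\gamma=\gamma_Q^x,\qquad J=\nabla\gamma .
\]
Only row $x$ changes, and $(Q'-Q)f(x)=\nabla f/j$.

\begin{lemma}\label{lem:jump}
Let $Q$ be stable.
\begin{enumerate}
\item[(i)] We have $|J|\le a\rho j$, the kernel $Q'$ is terminating, and $\gamma_{Q'}^x=j\gamma/(j-J)$. If $u_Q=v_Q$, or $u_Q=G_Qr$ for a fixed $r$, then $u_{Q'}-u_Q=\gamma\,\nabla u_Q/(j-J)$.
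\item[(ii)] Consider increments of the form $G_Q(s,x)W/(j-J)$, where $W$ depends on $(Q,x,Y)$, $\E_xW=0$, $|W|\le B$ and $\sum_xG_Q(s,x)\E_xW^2\le w^2$. Their size is at most $\theta a\rho B$ and their variance rate is at most $\theta^2a\rho w^2$. The absolute values of the contributions of the urns to the drift sum to at most $\theta a\beta w$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|J|\le\kappa_x\le a\rho j$. The update has rank one, so $\det(I-T_{Q'})=(1-J/j)\det(I-T_Q)\ne0$. By the Perron--Frobenius theorem, $Q'$ is terminating. The vectors $(I-T_{Q'})\gamma$ and $(I-T_{Q'})(u_{Q'}-u_Q)$ vanish outside $x$. At $x$ they equal $1-J/j$ and $\nabla u_Q/j$. This proves (i).

In (ii), the bounds on the size and the variance rate follow from $j/(j-J)\le\theta$ and \eqref{eq:stable2}. Since $\E_xW=0$, urn $x$ contributes
\begin{equation}\label{eq:drift}
\frac{j^2}{n_x}\,G_Q(s,x)\,\E_x\frac W{j-J}=\frac{G_Q(s,x)}{n_x}\,\E_x\Big[WJ\frac j{j-J}\Big]
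\end{equation}
to the drift. By Lemma~\ref{lem:var}(iv), $\E_x|WJ|\le(\kappa_x\E_xW^2)^{1/2}$. Now use Cauchy--Schwarz and \eqref{eq:stable2}.
\end{proof}

\subsection{Proofs of the results on the statistical error}
\begin{proof}[Proof of Proposition~\ref{prop:conc}]
Since $\theta\le1+0.4\eta^2$, we have $t_*\theta a\le1+\frac72\eta$ and $\theta a/6\le1/4$. Consider a function whose increments on $\cD$ are as in Lemma~\ref{lem:jump}(ii). By Lemma~\ref{lem:freedman}, except with probability $e^{-L}$, its deviation in a given direction up to time $\tau\wedge t_*$ is at most
\begin{equation}\label{eq:dev}
t_*\theta a\beta w+\theta w\sqrt{2t_*a\rho L}+\theta a\rho BL/3\le(1+\tfrac72\eta)\eta w+\tfrac14B\eta^2 .
\end{equation}
Put $\sigma_s^2=v(s)(1-v(s))$. Let $\cD$ consist of the stable $Q$ with $|v_Q(s)-v(s)|\le\eta\sigma_s+4\eta^2$ for all $s$.

Condition \eqref{eq:stable} consists of $3M$ inequalities of the form $G_Qr(s)/\|Gr\|\le a$, where $r$ is a unit vector, $\mathbf1$ or $r_*$. Their left-hand sides start at values at most one. On $\cD$ we have $\|G_Qr\|\le a\|Gr\|$ in all three cases, so Lemma~\ref{lem:var}(ii) allows $w=B=a\le5/4$. Then \eqref{eq:dev} is at most $\frac54(1+\frac7{16}+\frac1{32})\eta<2\eta$, which returns \eqref{eq:stable}.

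For $v_Q(s)$ take $B=1$. On $\cD$, Lemma~\ref{lem:var}(i) gives $\cE_Q(v_Q)(s)\le\min\{1/4,\ \sigma_s^2+\eta\sigma_s+4\eta^2\}$. We may therefore take $w=\min\{1/2,\ \sigma_s+2\eta\}$. Then \eqref{eq:dev} is at most $\eta\sigma_s+(2+\frac74+\frac14)\eta^2=\eta\sigma_s+4\eta^2$.

We have used $5M$ one-sided bounds. Add the $M$ bounds $\zeta_x\le t_*$. All of them hold with probability at least $1-6Me^{-L}=1-\alpha$, and then $\hat P\in\cD$ by the exit argument. The claims follow from the definition of $\cD$ and \eqref{eq:stable2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
We apply Lemma~\ref{lem:freedman} $O(M^2)$ times with $L'=2L$, so the total failure probability is $O(\alpha)$. This suffices, because dividing $\alpha$ by a constant changes $\eta$ by at most a constant factor. Each step establishes inequalities for all $Q=Q_t$ with $t\le t_*$. The set $\cD$ always includes the inequalities already established, starting with those of the previous proof. We take $c$ sufficiently small throughout.

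For a deletion at $x$, write $\bar f=f-Qf(x)$. Expanding $\Gamma_{Q'}(f)=Q'\bar f^2-(Q'\bar f)^2$ at $x$ gives
\begin{equation}\label{eq:gammajump}
j\{\Gamma_{Q'}(f)-\Gamma_Q(f)\}(x)=\nabla(\bar f^2)-(\nabla f)^2/j .
\end{equation}

\emph{Step 1: accumulated rewards.}
For $\phi:S\times\bar S\to[0,1]$, put $Q\phi(x)=\sum_yQ(x,y)\phi(x,y)$ and $u_Q=G_QQ\phi$. We claim that, for any fixed list of $O(M)$ such rewards with $\|u_P\|\le1$,
\begin{equation}\label{eq:reward}
|u_Q(s)-u_P(s)|\le z_s:=K_1\big(\eta\sqrt{u_P(s)}+\eta^2\big)\qquad\text{for all }s,
\end{equation}
where $K_1$ is absolute. Add these inequalities to $\cD$. They imply $\|u_Q\|\le2$. As in Lemma~\ref{lem:jump}(i), the increment of $u_Q$ is $\gamma W/(j-J)$ with $W=\nabla(u_Q+\phi(x,\cdot))$. Here $|W|\le3$ and
\[
\sum_xG_Q(s,x)\E_xW^2\le2\cE_Q(u_Q)(s)+2u_Q(s)\le10(u_P(s)+z_s).
\]
By Lemmas~\ref{lem:freedman} and~\ref{lem:jump}, the deviation is $O(\eta\sqrt{u_P(s)+z_s}+\eta^2)$. This is at most $z_s$ for large $K_1$, and the exit argument proves \eqref{eq:reward}.

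In particular, \eqref{eq:reward} applies to $u_Q=\gamma_Q^x/G(x,x)$ for every $x$. Multiply it by $|u_Q-u_P|$. Use the arithmetic--geometric mean inequality on the first term, and $|u_Q-u_P|\le u_Q+u_P$ on the second. This gives $(u_Q-u_P)^2\lesssim\eta^2(u_Q+u_P)$, that is,
\begin{equation}\label{eq:entry}
\big(G_Q(s,x)-G(s,x)\big)^2\lesssim\eta^2G(x,x)\big(G_Q(s,x)+G(s,x)\big).
\end{equation}
It also follows from \eqref{eq:reward} that $\kappa_x\ge G(x,x)/2$.

\emph{Step 2: accumulated variance of the error.}
Let $u_Q$ be $v_Q$ or one of the functions $\gamma_Q^y/G(y,y)$, and put $d=u_Q-u_P$. We claim that, for an absolute $K_2$,
\begin{equation}\label{eq:energy}
U:=\cE_Q(d)\le\omega^2\ \text{ on }S,\qquad\text{where }\omega=K_2\eta .
\end{equation}
Add these inequalities to $\cD$. We may assume that $\eta\le\omega\le1$ and, by the bounds already established, that $\|d\|\le\omega$. The implied constants in this step do not depend on $K_2$. Put $\varsigma_x^2=\Gamma_Q(u_Q)(x)$. Lemma~\ref{lem:var} and \eqref{eq:stable2} give
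\begin{equation}\label{eq:sums}
\sum_xG_Q(s,x)\varsigma_x^2\lesssim1,\qquad\sum_x\frac{G_Q(s,x)}{n_x}\varsigma_x\sqrt{\kappa_x}\lesssim\beta .
\end{equation}

A deletion changes $d$ to $d'=d+\xi\gamma$, where $\xi=\nabla u_Q/(j-J)$. Thus $|\xi|\lesssim1/j$ and $\E_x\xi^2\lesssim\varsigma_x^2/j^2$. The vector $(I-T_{Q'})(\cE_{Q'}(d')-\cE_Q(d'))$ vanishes outside $x$. At $x$ it equals $\nabla\cE_Q(d')/j+\{\Gamma_{Q'}(d')-\Gamma_Q(d')\}(x)$. Use Lemma~\ref{lem:jump}(i) and \eqref{eq:gammajump}, and expand in $\xi$. This yields
\begin{equation}\label{eq:four}
\Delta U(s)=2\xi\,\cE_Q(d,\gamma)(s)+\frac{\gamma(s)\nabla f_0}{j-J}+\xi^2\cE_Q(\gamma)(s)+\frac{\gamma(s)V}{j-J},
\end{equation}
where
\begin{gather*}
f_0=U+\bar d^2,\qquad f_1=\cE_Q(d,\gamma)+\bar d\bar\gamma,\qquad f_2=\cE_Q(\gamma)+\bar\gamma^2,\\
V=2\xi\nabla f_1+\xi^2\nabla f_2-(\nabla d+\xi J)^2/j .
\end{gather*}
The functions $f_i$ depend on $x$ but not on $Y$. Lemma~\ref{lem:var} gives
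\begin{equation}\label{eq:cross}
\cE_Q(\gamma)\le\min\{2\kappa_x\gamma,\kappa_x^2\},\qquad
|\cE_Q(d,\gamma)|\le G_Q|\Gamma_Q(d,\gamma)|\le\omega\min\{\sqrt{2\kappa_x\gamma},\kappa_x\}.
\end{equation}

The first term of \eqref{eq:four} has size $O(\rho\omega)$. Its variance rate is $O(\omega^2\sum_xn_x^{-1}\kappa_xG_Q(s,x)\varsigma_x^2)=O(\rho\omega^2)$. By bilinearity, its drift is $2\cE_Q(d,G_Qr)(s)$, where $r(x)=(j^2/n_x)\E_x\xi$ for running urns and $r(x)=0$ otherwise. Lemma~\ref{lem:jump}(ii) gives $\|G_Q|r|\|\lesssim\beta$. By Lemma~\ref{lem:var}(ii) and (iii), the drift is $O(\omega\beta)$.

For the second term, $\|f_0\|\lesssim\omega^2$ and $\Gamma_Q(f_0)(x)\lesssim\Gamma_Q(U)(x)+\omega^2\Gamma_Q(d)(x)$. Also $\cE_Q(U)\le\omega^4$ by Lemma~\ref{lem:var}(ii). Hence Lemma~\ref{lem:jump}(ii) applies with $B,w\lesssim\omega^2$.

For the last two terms, Lemma~\ref{lem:var}(ii) and \eqref{eq:cross} give
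\[
\kappa_x\,\Gamma_Q\big(\cE_Q(d,\gamma)\big)(x)\le\cE_Q\big(\cE_Q(d,\gamma)\big)(x)\le2\omega^2\kappa_x^2 .
\]
Moreover, $\Gamma_Q(\bar d\bar\gamma)(x)\le4\omega^2\kappa_x$. Hence $\E_x(\nabla f_1)^2\lesssim\omega^2\kappa_x$. We also have $\|f_1\|\lesssim\omega\kappa_x$, $\|f_2\|\lesssim\kappa_x^2$ and $\kappa_x/j\lesssim\rho\le\omega$. It follows that
\[
|V|\lesssim\omega^2,\qquad j\,\E_x|V|\lesssim\omega\varsigma_x\sqrt{\kappa_x}+\kappa_x\varsigma_x^2+\Gamma_Q(d)(x).
\]
The last two terms of \eqref{eq:four} therefore have size $O(\rho\omega^2)$. By \eqref{eq:sums} and \eqref{eq:cross}, their absolute values, summed against the rates, total $O(\omega\beta+\rho)$. This bounds their drift, and shows that their variance rate is $O(\rho\omega^2)$.

Altogether, $U(s)$ starts at zero and has increments $O(\rho\omega)$, drift $O(\omega\beta+\rho)$ and variance rate $O(\rho\omega^2)$. Lemma~\ref{lem:freedman} gives
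\[
U(s)\lesssim\omega\beta+\rho+\omega\sqrt{\rho L}+\omega\rho L\lesssim\omega\eta=\omega^2/K_2 .
\]
For large $K_2$, the exit argument proves \eqref{eq:energy}. We record two consequences. The first uses Lemma~\ref{lem:var}(i), and the second uses $\kappa_x\Gamma_Q(d)(x)\le U(x)$ and $\kappa_x\ge G(x,x)/2$:
\begin{equation}\label{eq:conseq}
\cE_Q(v)\lesssim1,\qquad\Gamma_Q(\gamma_Q^x-\gamma_P^x)(x)\lesssim\eta^2\kappa_x .
\end{equation}

\emph{Step 3: the covariance.}
For fixed weights $\vartheta_x\in[0,1]$, let $f(Q)=\sum_xG(s,x)\vartheta_x\Gamma_Q(v)(x)$, so that $f(P)\le1/4$. By \eqref{eq:gammajump}, its increments have size at most $2\rho$, its absolute drift is at most $\rho f(Q)$, and its variance rate is at most $4\rho f(Q)$. The exit argument for the inequality $f\le1$ gives $|f(Q)-f(P)|\lesssim\eta$. Taking $\vartheta_x=1$ and $\vartheta_x=G(s',x)/(\rho n_x)$, we obtain
\begin{equation}\label{eq:frozen}
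G\,\Gamma_Q(v)\le1,\qquad\sum_x\frac{G(s,x)G(s',x)}{n_x}\Gamma_Q(v)(x)=\Sigma(s,s')+O(\rho\eta).
\end{equation}
Write $G_Q(s,x)v_Q-G(s,x)v=G_Q(s,x)(v_Q-v)+(G_Q-G)(s,x)v$. Then \eqref{eq:entry}, \eqref{eq:energy}, \eqref{eq:conseq} and \eqref{eq:frozen} give
\begin{equation}\label{eq:influence}
\begin{split}
\sum_x\frac1{n_x}\Gamma_Q\big(G_Q(s,x)v_Q-G(s,x)v\big)(x)
&\lesssim\rho\,\cE_Q(v_Q-v)(s)+\rho\eta^2\,(G_Q+G)\Gamma_Q(v)(s)\\
&\lesssim\rho\eta^2 .
\end{split}
\end{equation}
Since $\Sigma_Q(s,s)\lesssim\rho$, Cauchy--Schwarz shows that $\Sigma_Q(s,s')$ is within $O(\rho\eta)$ of the sum in \eqref{eq:frozen}. This proves the claim about $\hat\Sigma$.

\emph{Step 4: the bias.}
In the sum $b_Q(s)=\sum_xn_x^{-1}G_Q(s,x)\Gamma_Q(\gamma_Q^x,v_Q)(x)$, first replace $v_Q$ by $v$. By Cauchy--Schwarz, \eqref{eq:stable2} and \eqref{eq:energy}, this changes the sum by $O(\eta\beta)$. Next replace $\gamma_Q^x$ by $\gamma_P^x$. By \eqref{eq:conseq}, this also changes it by $O(\eta\beta)$. With $\psi(x,y)=(\gamma_P^x(y)-P\gamma_P^x(x))(v(y)-v(x))$, the remaining covariance is
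\[
\Gamma_Q(\gamma_P^x,v)(x)=Q\psi(x)-(Q-P)\gamma_P^x(x)\cdot\big(Qv(x)-v(x)\big).
\]
The function $Q\gamma_P^x(x)$ has no drift and has increments of size at most $\rho$. Its variance rate is at most $\Gamma_Q(\gamma_P^x)(x)/n_x$, which is $O(\rho)$ by \eqref{eq:conseq}. Hence $(Q-P)\gamma_P^x(x)=O(\eta)$.

Now apply Step 1 to the three rewards
\[
\frac{\psi_+(x,y)}{\beta n_x},\qquad\frac{\psi_-(x,y)}{\beta n_x},\qquad\frac{|v(y)-v(x)|}{\beta n_x}.
\]
They are at most $\rho/\beta\le1$, and they have $\|u_P\|\le1/2$ by Cauchy--Schwarz. The first two give $\sum_xn_x^{-1}G_Q(s,x)Q\psi(x)=b(s)+O(\eta\beta)$. The third gives $\sum_xn_x^{-1}G_Q(s,x)|Qv(x)-v(x)|\lesssim\beta$. Therefore
\begin{equation}\label{eq:biasstable}
\|b_Q-b\|\lesssim\eta\beta ,
\end{equation}
which proves the claim about $\hat b$.

\emph{Step 5: the expansion.}
Let $R_Q=v_Q-v-G(Q-P)v$. Then $R_P=0$ and
\[
j\,\Delta R(s)=\nabla\big(G_Q(s,x)v_Q-G(s,x)v\big)+G_Q(s,x)\,\nabla v_Q\,\frac J{j-J}.
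\]
The increments are $O(\rho)$, and by \eqref{eq:influence} the variance rate is $O(\rho\eta^2+\rho^3)$. By Lemma~\ref{lem:freedman}, $R_{\hat P}(s)$ differs from its integrated drift by $O(\eta\sqrt{\rho L}+\rho L)=O(\eta^2)$.

The drift of $R_Q(s)$ equals that of $v_Q(s)$, and is always $O(\beta)$. While all urns are running, \eqref{eq:drift} and \eqref{eq:biasstable} show that it equals $b_Q(s)+O(\rho\beta)=b(s)+O(\eta\beta)$. By Lemma~\ref{lem:time}, we may assume that all urns stop between times $1-\eta$ and $1+\eta$. The integrated drift is then $b(s)+O(\eta\beta)$. Hence $\|R_{\hat P}-b\|\lesssim\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Propositions~\ref{prop:num} and~\ref{prop:conc}.

For the other parts, write $L=L_\varepsilon$, $\eta=\eta_\varepsilon$ and $\delta_0=((\rho L)^{2/3}+\beta^2)/\varepsilon$. Then
\begin{equation}\label{eq:scales}
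\rho L\le\delta_0,\qquad\eta^2\lesssim\varepsilon\delta_0,\qquad\rho L\eta\lesssim(\varepsilon\delta_0)^2,\qquad(\rho L)^2\le(\varepsilon\delta_0)^3 .
\end{equation}
Call two distribution functions \emph{close} if $F_1(t-K\delta_0)-K\varepsilon\le F_2(t)\le F_1(t+K\delta_0)+K\varepsilon$ for all $t$, with $K$ absolute. This relation is symmetric, and it is transitive after enlarging $K$. By Proposition~\ref{prop:split}, the laws of $\|\hat v-v\|$ and $\|\Lambda+b\|$ are close.

We compare $\Lambda$ with $Z$ by the smoothing and interpolation method of \citet{CCK2013}. Let $\lambda=L/\delta_0$ and $\Psi(w)=\lambda^{-1}\log\sum_s2\cosh(\lambda w_s)$, so that $0\le\Psi(w)-\|w\|\le\delta_0$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. The function $\varphi(w)=\chi((\Psi(w)-t)/\delta_0)$ satisfies
\[
\mathbf1\{\|w\|\le t\}\le\varphi(w)\le\mathbf1\{\|w\|\le t+2\delta_0\}.
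\]
Let $\pi(w)$ be the probability vector with $\pi_s(w)\propto\cosh(\lambda w_s)$. The $i$th derivative of $\Psi$ is $\lambda^{i-1}$ times a joint cumulant of signed coordinates, under weights proportional to $e^{\pm\lambda w_s}$. The chain rule therefore gives
\[
\sum_{s,s'}|\partial_s\partial_{s'}\varphi|\lesssim\frac L{\delta_0^2},\qquad
|D^3\varphi(w)[h,h,h']|\lesssim\frac{L^2}{\delta_0^3}\,\|h'\|\sum_s\pi_s(w)h_s^2 .
\]
Since $\lambda\rho\le1$, a shift of norm at most $\rho$ changes each $\pi_s$ by a factor of at most $e^2$.

Write $\Lambda=\sum_iX_i$, with one independent centred term per observation, so that $\|X_i\|\le\rho$. Take $Z$ and copies $X_i'$ of the $X_i$ independent of everything else. For $u\in(0,1)$, put $W=b+\sqrt u\Lambda+\sqrt{1-u}Z$ and $W_i=W-\sqrt uX_i$. Gaussian integration by parts gives
\[
\frac d{du}\E\varphi(W)=\frac12\sum_i\E\big\{u^{-1/2}D\varphi(W)[X_i]-D^2\varphi(W)[X_i',X_i']\big\}.
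\]
Expand around $W_i$, which is independent of $(X_i,X_i')$. The first-order term has mean zero, and the second-order terms cancel in expectation. The absolute value of the derivative is thus at most a constant times
\[
\frac{L^2\rho}{\delta_0^3}\sum_i\sum_s\E\pi_s(W_i)\,\E X_i(s)^2
\lesssim\frac{L^2\rho}{\delta_0^3}\sum_s\E\pi_s(W)\,\Sigma(s,s)\le\frac{(\rho L)^2}{\delta_0^3}\le\varepsilon .
\]
Hence the distribution function $F$ of $\|\hat v-v\|$ is close to that of $\|Z+b\|$.

Now fix data for which the conclusions of Propositions~\ref{prop:conc} and~\ref{prop:split} hold at level $\varepsilon$. This event has probability at least $1-2\varepsilon$. The same interpolation between two Gaussian vectors gives, conditionally on the data,
\[
|\E\varphi(\hat Z+b)-\E\varphi(Z+b)|\lesssim\frac L{\delta_0^2}\max_{s,s'}|\hat\Sigma(s,s')-\Sigma(s,s')|\lesssim\frac{\rho L\eta}{\delta_0^2}\lesssim\varepsilon .
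\]
Also $\|\hat b-b\|\lesssim\delta_0$ by \eqref{eq:scales}. So the conditional law of $\|\hat Z+\hat b\|$ is close to $F$. Since $\hat\rho\le\frac54\rho$ and $\hat\beta\le\frac54\beta$, the Gaussian approximation above also applies with $\hat P$ as the true model. The conditional law of $\|\hat v^*-\hat v\|$ is therefore close to $F$ as well.

On this event, both versions of $\hat q_\alpha$ thus satisfy
\[
F(\hat q_\alpha+K\delta_0)\ge1-\alpha-K\varepsilon,\qquad F(\hat q_\alpha-2K\delta_0)<1-\alpha+K\varepsilon .
\]
The first inequality places $\hat q_\alpha+K\delta_0$ at or above the deterministic $(1-\alpha-K\varepsilon)$-quantile of $F$. For the second, use that $\PP(F(\|\hat v-v\|)<p)\le p$ for every $p\ge0$. We obtain
\begin{align*}
\PP(\|\hat v-v\|\le\hat q_\alpha+K\delta_0)&\ge1-\alpha-(K+2)\varepsilon,\\
\PP(\|\hat v-v\|\le\hat q_\alpha-2K\delta_0)&\le1-\alpha+(K+2)\varepsilon .
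\end{align*}
On the same event, $\mathrm{EE}$ differs from $\|\hat v-v\|$ by at most $2^{-\lfloor k/(3H)\rfloor}$, by Proposition~\ref{prop:num}. Finally, divide $\varepsilon$ by a large absolute constant. This changes $L$ by at most a constant factor, and gives (b) and (c).
\end{proof}

\subsection{Proofs for the examples}
\begin{proof}[Proof of Proposition~\ref{prop:minimax}]
Let $\nu=n/\kappa$, and let $z>0$ be the argument of $\tanh$ in the statement. Choose $g(x)=(1\pm\tanh z)/(2\kappa)$ with independent uniform signs, so that $v(x)=(1\pm\tanh z)/2$. An estimate with error below $\frac12\tanh z$ identifies all $M$ signs.

Suppose that one state yields $A$ goals and $B$ losses. Relative to the model with $z=0$, the two likelihoods are $e^{\pm z(A-B)}/(\cosh z)^{A+B}$. Under that model, $\E(A+B)=\E(A-B)^2=\nu$. By Jensen's inequality and $\log\cosh z\le z^2/2$, the Bayes error for one sign is
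\[
\tfrac12\E\big[e^{-z|A-B|}(\cosh z)^{-A-B}\big]\ge\tfrac12e^{-z\sqrt\nu-\nu z^2/2}=\sqrt e\,\alpha/M .
\]
The posterior is a product measure. So any rule identifies all signs with probability at most $(1-\sqrt e\alpha/M)^M\le e^{-\sqrt e\alpha}<1-\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
First let $\kappa_0=2$. Consider sites $z=(i,t)$ with $|i|<\ell$ and $t\in\mathbb Z/200\ell\mathbb Z$, and put $z^\pm=(i\pm1,t+1)$. Level $\ell$ is identified with a goal and level $-\ell$ with a loss. Each site has two game states, an entrance $z$ and an inner state $z'$, so $M\le800\ell^2$. Set
\[
P(z,z^+)=\tfrac13,\qquad P(z,z')=\tfrac23,\qquad P(z',z)=P(z',z^-)=\tfrac12 .
\]
A stay at a site that begins at $z$ visits $z$ on average $3/2$ times and $z'$ once. It ends at $z^+$ or $z^-$ with equal probability. The level thus performs a simple random walk, so $v(z)=(i+\ell)/(2\ell)$ and $v(z')=v(z)-1/(4\ell)$. A stay that begins at $z'$ visits $z'$ on average $3/2$ times and $z$ on average $3/4$ times.

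Let $p_r$ be the $r$-step transition matrix of the walk killed at $\pm\ell$. By symmetry of $p_1$, the number $p_{2r}(i,i)$ is nonincreasing in $r$. Also $\sum_rp_r(i,i)\le\ell$. The probability of returning to a site is therefore at most
\[
\sum_{r\ge1}p_{200\ell r}(i,i)\le\frac1{100\ell}\sum_{r\ge1}p_{2r}(i,i)\le\frac1{100}.
\]
Let $h(y,x)$ be the probability of ever reaching $x$ from $y$. We have shown that $h(z^\pm,z)\le1/50$. Hence $\frac32\le G(x,x)\le\frac32\cdot\frac{50}{49}$ for all states $x$.

Let $A_z$ be the expected number of stays at $z$ when starting from $o=(0,0)$. Then $\sum_zA_z=\ell^2$, $G(o,z)=\frac32A_z$ and $G(o,z')=A_z$. From any state the expected number of stays is at most $\ell^2+1$, so $2\ell^2\le H\le6\ell^2$.

Since $G(y,x)=h(y,x)G(x,x)$, the covariances in \eqref{eq:Sb} satisfy
\begin{align*}
2\ell\,\Gamma(\gamma_P^z,v)(z)&=\tfrac13G(z,z)\{h(z^+,z)-h(z',z)\}\le\tfrac12\big(\tfrac1{50}-\tfrac12\big)=-0.24,\\
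2\ell\,\Gamma(\gamma_P^{z'},v)(z')&=\tfrac14G(z',z')\{h(z,z')-h(z^-,z')\}\le\tfrac14\cdot\tfrac{75}{49}\big(\tfrac23+\tfrac1{150}\big)<0.26 .
\end{align*}
Therefore $b(o)\le\ell^2(-0.36+0.26)/(2\ell n)=-\ell/(20n)$.

For general $\kappa_0$, let every state repeat itself with probability $1-2/\kappa_0$ and otherwise move as above. This multiplies $G$ by $\kappa_0/2$, and leaves $v$ and the covariances $\Gamma(\gamma_P^x,v)(x)$ unchanged. Thus $\|b\|\ge\kappa_0\ell/(40n)$. Finally, $\beta\le\sqrt{\kappa H}/n\le\sqrt3\kappa_0\ell/n$ and $40\sqrt3<70$.
\end{proof}

\end{document}
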